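# Efficient portfolios under a shortfall constraint – generic stability without convexity, and log-concave counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the efficient portfolios of the long-only Markowitz model with a shortfall constraint are recovered when the return distribution is estimated. Fix any distribution of the centred returns with a nonsingular covariance matrix. We prove that, for Lebesgue almost every positive mean vector, a uniform error $\delta$ in the portfolio means, standard deviations and quantiles moves the whole set of efficient portfolios by $O(\delta^{1/4}|\log\delta|^{3/8})$ in Hausdorff distance. The exponent does not depend on the number of assets, and no convexity, density or constraint qualification is needed. If the portfolio quantiles are unique, the empirical efficient portfolios of every stationary ergodic sample converge almost surely, for all positive means outside countably many Lipschitz hypersurfaces.

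Log-concavity does not remove the exceptions. At each confidence level above $1/2$, every smooth function on the simplex is the portfolio quantile function of a log-concave law. We deduce that there are families of log-concave laws, with known mean and covariance and satisfying Slater's condition, on which no estimator of the efficient frontier or of the efficient portfolios is consistent.

**Keywords:** multiobjective programming, generic stability, Markowitz model, probabilistic constraints, log-concave distributions

## 1. Introduction

An investor who trades off expected return against variance, and limits the probability of missing a target, has to work with an estimated distribution. Two things should then hold in the limit. Each portfolio that appears efficient should be near a truly efficient one, and each truly efficient portfolio should be near one that appears so. Vogel (1999) studied this question by carrying the stability theory of multiobjective programming (see Sawaragi et al., 1985) over to random approximations.

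Her general theorems require a constraint qualification, the coincidence of efficient and weakly efficient points, and a uniqueness condition for the solutions. These are hard to verify without convexity. Later work treats scalarized or weakly efficient solutions (Fliege and Xu, 2011, Bonnel and Collonge, 2014), confidence sets (Vogel, 2017), and Pareto stationary points (Li et al., 2026). For probabilistic constraints with one objective, consistency is known under a constraint qualification (Pagnoncelli et al., 2009), and Hölder stability under convexity assumptions (Henrion and Römisch, 2004). Unstable multiobjective problems can be regularized (Molodtsov, 1978, Dubov, 1981, Nefedov, 1984). Moreover, weakly efficient solutions are stable for Baire-generic problems in a function space (Yu, 1992). Such a result, however, gives no information on a prescribed finite-dimensional family of problems.

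A shortfall constraint with confidence level at least $1/2$ is convex for normal returns (Kataoka, 1963) and for centrally symmetric log-concave returns (Meyer and Reisner, 1991, Lagoa et al., 2005). Vogel (1999, Proposition 4.1 and Section 6) states the convergence for all absolutely continuous quasi-concave laws, given pairwise different expected returns, a nonsingular covariance matrix and Slater's condition. That argument takes the convexity of the constraint set from Prékopa's theory, which does not apply to the bilinear function $x^Tz$. That convexity can fail without symmetry is known from the floating bodies of a triangle. We shall see that the conclusion fails as well, and that no other method of estimation restores it. Her general theorems are not affected.

Our main result is that the desired conclusion nevertheless holds far beyond quasi-concave laws, if only the vector of expected returns is generic. The constraint set may be disconnected, and the returns may be discrete. For almost every positive mean we also obtain a rate whose exponent is independent of the number of assets. The proof uses convexity in the space of mean vectors, which is present even when there is none in the space of portfolios.

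Section 2 introduces the deterministic model and Section 3 connects it with estimation. The stability and convergence theorems are proved in Section 4. Section 5 shows that log-concavity puts no restriction on the set of fully invested feasible portfolios, and derives the impossibility results. Section 6 contains the conclusions.

## 2. Mathematical model

Let $p\ge2$ and $\alpha>0$, and put

$$X:=\{x\in R^p_+:\mathbf 1^Tx\le1\},\qquad X_1:=\{x\in R^p_+:\mathbf 1^Tx=1\}.$$

A *problem* is a triple $\theta=(m,B,q)$. Here $m\in R^p$, the matrix $B$ is symmetric and positive semidefinite, and $q:R^p_+\to R$ is positively homogeneous, upper semicontinuous and bounded on $X$. The triple stands for

$$\min_{x\in\Gamma(\theta)}\mathbf f_\theta(x),\qquad \mathbf f_\theta(x):=(-m^Tx,\;x^TBx),\qquad \Gamma(\theta):=\{x\in X:m^Tx+q(x)\ge\alpha\}.$$

The solution set $S(\theta)$ consists of the efficient portfolios, i.e. those $x\in\Gamma(\theta)$ for which no $z\in\Gamma(\theta)$ satisfies $\mathbf f_\theta(z)\le\mathbf f_\theta(x)$ and $\mathbf f_\theta(z)\ne\mathbf f_\theta(x)$. The efficiency set, or frontier, is $E(\theta):=\mathbf f_\theta(S(\theta))$. We have

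$$\forall x\in\Gamma(\theta)\ \exists z\in S(\theta):\quad \mathbf f_\theta(z)\le\mathbf f_\theta(x),\tag{1}$$

as is seen by minimizing the sum of the objectives over the compact set of feasible $z$ that satisfy this inequality.

With $\sigma_\theta(x):=(x^TBx)^{1/2}$, the distance between two problems is

$$D(\theta,\theta'):=\sup_{x\in X}\big(|m^Tx-m'^Tx|+|\sigma_\theta(x)-\sigma_{\theta'}(x)|+|q(x)-q'(x)|\big).$$

For fixed $B$ and $q$ we write $\theta_m:=(m,B,q)$ and define the *modulus of stability*

$$\Phi(m,\delta):=\sup\{d_H(S(\theta),S(\theta_m)):D(\theta,\theta_m)<\delta\}.$$

All three components of $\theta$ vary in this supremum. The Hausdorff distance $d_H$ is taken to be $0$ if both sets are empty and $\infty$ if exactly one is. The objectives are Lipschitz on $X$, so there is $C=C(m,B)$ with

$$d_H(E(\theta),E(\theta_m))\le C\,(\Phi(m,\delta)+\delta)\qquad\text{if } D(\theta,\theta_m)<\delta\le1.\tag{2}$$

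We write $|\cdot|$ for the Euclidean norm and vol for Lebesgue measure. A *Lipschitz hypersurface* is the image, under an invertible linear map, of the graph of a Lipschitz function on $R^{p-1}$.

## 3. The Markowitz model with estimated quantities

Fix a confidence level $\eta\in(0,1)$. For a law $Q$ on $R^p$ with mean $m_Q$ and covariance matrix $B_Q$ let

$$V_Q(x):=\max\{t:Q\{z:x^Tz\ge t\}\ge\eta\},\qquad q_Q(x):=V_Q(x)-m_Q^Tx.$$

The function $q_Q$ is positively homogeneous, and it is upper semicontinuous by the portmanteau theorem. Chebyshev's inequality gives

$$q_Q(x)^2\le x^TB_Qx/\min\{\eta,1-\eta\}.\tag{3}$$

The shortfall constraint $Q\{z:x^Tz\ge\alpha\}\ge\eta$ is equivalent to $V_Q(x)\ge\alpha$. Hence $\theta(Q):=(m_Q,B_Q,q_Q)$ is the model of Vogel (1999, Section 3).

Write the true returns as $\rho=m+\xi$, where $\xi$ is centred with a nonsingular covariance matrix $B$, and let $P_o$ be the law of $\rho$. Then $\theta(P_o)=\theta_m=(m,B,q)$, where $B$ and $q$ do not depend on $m$.

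Let $P_n$ be random estimates of $P_o$ with finite second moments. They are defined on a complete probability space, and for measurability we refer to Vogel (1999, Section 2). Denote by $S_o,E_o$ and $S_n,E_n$ the sets belonging to $\theta(P_o)$ and $\theta(P_n)$, and put $\delta_n:=D(\theta(P_n),\theta(P_o))$.

We call $(P_n)$ *strongly consistent* if, almost surely, $P_n\to P_o$ weakly and the means and covariance matrices converge to those of $P_o$. If these convergences hold in probability, we call it *weakly consistent*. By Birkhoff's theorem, the empirical laws of any stationary ergodic sample with marginal $P_o$ are strongly consistent.

Two conditions on $\xi$ will be used.

**(U)** $P(x^T\xi\ge t)>\eta$ for all $x\in X_1$ and $t<q(x)$.

**(G)** There is $c>0$ with $|P(x^T\xi\ge q(x)+t)-\eta|\ge c|t|$ for all $x\in X_1$ and $|t|\le c$.

Condition (U) says that the portfolio quantiles are unique. It holds whenever the support of $\xi$ is connected. It also holds for finitely many scenarios, unless $\eta$ is a sum of scenario probabilities.

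Condition (G) holds if $\xi$ has a continuous positive density. It also holds if $\xi$ is log-concave. In that case let $h$ and $F$ be the density and distribution function of $x^T\xi$. The function $h\circ F^{-1}$ is concave, so $h(F^{-1}(s))\ge\min\{s,1-s\}\sup h$, and $\sup h\ge(12\,x^TBx)^{-1/2}$.

**LEMMA 3.1**

*i) Under (U), strong (weak) consistency implies $\delta_n\to0$ almost surely (in probability).*

*ii) If $P_n$ is the empirical law of an i.i.d. sample, $\mathbb E|\xi|^4<\infty$ and (G) holds, then $\delta_n=O((\log n/n)^{1/2})$ almost surely.*

**Proof.** i) Consider a realization for which the convergences hold, and let $x_n\to x$ in $X_1$. The law of $x_n^Tz$ under $P_n$ tends weakly to that of $x^T\rho$. For $t<V_{P_o}(x)<t'$ the portmanteau theorem and (U) give

$$\liminf_n P_n\{x_n^Tz>t\}>\eta>\limsup_n P_n\{x_n^Tz\ge t'\}.$$

Thus $V_{P_n}$ converges continuously, hence uniformly, on $X_1$. By homogeneity it converges uniformly on $X$. The other terms of $D$ are controlled by the moments. The statement in probability follows by passing to subsequences.

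ii) Almost surely, $P_n-P_o$ is $O((\log n/n)^{1/2})$ uniformly over half-spaces, by the inequality of Vapnik and Chervonenkis (1971) and the Borel–Cantelli lemma. Condition (G) transfers this bound to $V_{P_n}-V_{P_o}$. The law of the iterated logarithm applies to the moments. Since $B$ is nonsingular, the error in the standard deviations is $O(\|B_{P_n}-B\|)$. ■

## 4. Convergence of the solution sets and the efficiency sets

### 4.1. Main results

The first two theorems are deterministic. In them, $B$ is positive definite and $q$ is any function admitted in Section 2.

**THEOREM 4.1** *For every compact set $M\subset(0,\infty)^p$ there is a constant $C$, depending only on $p$, $M$, $B$, $\alpha$ and an upper bound for $\sup_X|q|$, such that*

$$\operatorname{vol}\{m\in M:\Phi(m,\delta)>r\}\le C\,\delta\,r^{-4}\qquad\text{for all }\delta>0,\ 0<r\le1.$$

By (3), one constant serves for all return distributions with a given covariance matrix, once $\eta$ is fixed.

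**THEOREM 4.2**

*i) The set $\mathcal N$ of all $m\in(0,\infty)^p$ for which $\Phi(m,\delta)$ does not tend to $0$ as $\delta\to0$ is contained in countably many Lipschitz hypersurfaces.*

*ii) For almost every $m\in(0,\infty)^p$ we have $\Phi(m,\delta)=O(\delta^{1/4}|\log\delta|^{3/8})$ as $\delta\to0$.*

Combining this with (2) and Lemma 3.1 gives the result for random approximations at once.

**THEOREM 4.3** *Let $\xi$ be centred with a nonsingular covariance matrix, and let $\rho=m+\xi$.*

*i) Suppose that (U) holds and $m\in(0,\infty)^p\setminus\mathcal N$. Then, for every strongly (weakly) consistent sequence of estimates,*

$$d_H(S_n,S_o)+d_H(E_n,E_o)\to0\quad\text{almost surely (in probability).}$$

*ii) Suppose that (G) holds and $\mathbb E|\xi|^4<\infty$, as is the case for log-concave $\xi$. Then, for almost every $m\in(0,\infty)^p$, the empirical problems of an i.i.d. sample satisfy*

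$$d_H(S_n,S_o)+d_H(E_n,E_o)=O\big(n^{-1/8}(\log n)^{1/2}\big)\quad\text{almost surely.}$$

### 4.2. Auxiliary results

Fix $M$. Below, $C$ and the constants implied by $O(\cdot)$ depend only on the quantities named in Theorem 4.1, unless stated otherwise.

We substitute $B^{1/2}x$ for $x$ and $B^{-1/2}m$ for $m$, and keep the notation. The standard deviation in $\theta_m$ is then $|x|$. The set $X$ is still compact and convex and contains $0$. For $x\in X$ and $m\in M$ we have $|q(x)|\le C|x|$ and $|x|/C\le m^Tx\le C|x|$.

Put $k:=\alpha-q$, so that the constraint of $\theta_m$ reads $m^Tx\ge k(x)$. The preceding bounds yield $c_0>0$ such that, for $m\in M$ and $x\in X$,

$$m^Tx\ge k(x)-\alpha/2\quad\Longrightarrow\quad |x|\ge c_0\ \text{ and }\ m^Tx\ge c_0.\tag{4}$$

Let $\delta_0:=\min\{\alpha/2,c_0/4\}$ and

$$A_\delta(m):=\bigcup\{S(\theta):D(\theta,\theta_m)<\delta\}.$$

**LEMMA 4.1** *There is $C_1$ such that, for $m\in M$, $\delta\le\delta_0$ and $x\in A_\delta(m)$, we have $m^Tx\ge k(x)-\delta$ and*

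$$m^Tz\le\max\{m^Tx,k(z)\}+C_1\delta\qquad\text{for all }z\in X\text{ with }|z|\le|x|+2\delta.$$

**Proof.** Let $x\in S(\theta)$ with $D(\theta,\theta_m)<\delta$. The first inequality follows from $x\in\Gamma(\theta)$. Hence $|x|\ge c_0$ by (4).

Put $s:=4\delta/c_0\le1$ and $z':=(1-s)z\in X$. Then $|z'|\le|x|-2\delta$, so $\sigma_\theta(z')\le\sigma_\theta(x)$. Since $x$ is efficient, either $z'$ is infeasible for $\theta$, or its mean under $\theta$ does not exceed that of $x$. In the first case $m^Tz'\le k(z')+\delta$. In the second case $m^Tz'\le m^Tx+2\delta$. It remains to note that $m^Tz-m^Tz'=s\,m^Tz$ and $k(z')-k(z)=s\,q(z)$ are $O(\delta)$. ■

The next lemma is the key step. Suppose that $x$ is efficient for *some* problem near $\theta_m$. We move the mean towards a suitable vector that is almost parallel to $x$. Afterwards *every* nearby problem has an efficient portfolio close to $x$. The idea is related to the observation of Stechkin (1963) that moving towards a nearest point makes it the only nearest point. Here the motion also changes the constraint set, and this has to be controlled.

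**LEMMA 4.2** *For every $K\ge1$ there is $C_2=C_2(K)$ with the following property. Let $m\in M$, $\delta\le\delta_0$, $x\in A_\delta(m)$ and $0<r\le1$. Let $b=\beta e$, where $\beta>0$ and $|e|=1$, satisfy*

$$\big|e-x/|x|\big|\le r,\qquad r^2\le(b-m)^Tx\le Kr^2.\tag{5}$$

*Let $2\delta/r^2\le t\le1$ and $m_t:=m+t(b-m)$. Then*

$$\operatorname{dist}(x,S(\theta))\le C_2r\qquad\text{whenever } D(\theta,\theta_{m_t})<\delta.$$

**Proof.** Constants in this proof may depend on $K$. We have $m_t^Tx\ge m^Tx+2\delta\ge k(x)+\delta$, hence $x\in\Gamma(\theta)$. Choose $z\in S(\theta)$ according to (1). Then

$$|z|\le|x|+2\delta,\qquad m_t^Tz\ge m_t^Tx-2\delta\ge m^Tx,\qquad m_t^Tz\ge k(z)-\delta.$$

With $\mu:=\max\{m^Tx,k(z)\}$ this gives $m_t^Tz\ge\mu-\delta$. On the other hand, Lemma 4.1 gives $m^Tz\le\mu+C_1\delta$. Therefore

$$t\,b^Tz=m_t^Tz-(1-t)m^Tz\ge t\mu-(1+C_1)\delta.$$

Since $\delta/t\le r^2/2$ and $\mu\ge m^Tx\ge b^Tx-Kr^2$, we obtain $b^Tz\ge b^Tx-Cr^2$.

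The number $\beta$ is bounded away from zero, because $\beta|x|\ge b^Tx\ge m^Tx\ge c_0$. Also $e^Tx\ge|x|(1-r^2/2)$. Thus $e^Tz\ge|x|-Cr^2$. Together with $|z|\le|x|+r^2$ this yields

$$\big|z-|x|e\big|^2=|z|^2-2|x|\,e^Tz+|x|^2\le Cr^2.$$

Finally, $\big||x|e-x\big|\le Cr$ by (5). ■

We also need a volume bound for thin caps of a convex set. Its proof uses the outer parallel body, as in Dudley (1974).

**LEMMA 4.3** *Let $\mathcal C$ be a nonempty compact convex subset of $\{w:|w|\le R\}$ with support function $h_{\mathcal C}$, and let $K\ge1$. Let $\mathcal E$ be a set of unit vectors with mutual distances at least $r\in(0,1]$. For $e\in\mathcal E$ put*

$$G_e:=\{w\in\mathcal C:\ u^Tw\ge h_{\mathcal C}(u)-Kr^2\text{ for some unit vector }u\text{ with }|u-e|\le r\}.$$

*Then $\sum_{e\in\mathcal E}\operatorname{vol}G_e\le C(p,R,K)\,r^2$.*

**Proof.** Let $\pi$ be the metric projection onto $\mathcal C$. Take $w\in G_e$ with an associated $u$, and put $w':=\pi(w+u)$. From $(w+u-w')^T(w-w')\le0$ we get

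$$|w-w'|^2\le u^T(w'-w)\le Kr^2.$$

As $\pi$ is nonexpansive, $|\pi(w+e)-w|\le(\sqrt K+1)r$.

Thus, if a point $a$ belongs to $G_e+e$, then $e$ lies within $(\sqrt K+1)r$ of $a-\pi(a)$. Each point therefore belongs to at most $C(p,K)$ of the compact sets $G_e+e$. Moreover,

$$1\ge\operatorname{dist}(w+e,\mathcal C)\ge u^T(w+e)-h_{\mathcal C}(u)\ge1-(K+1)r^2.$$

So all these sets lie in $\{a:1-(K+1)r^2\le\operatorname{dist}(a,\mathcal C)\le1\}$. By Steiner's formula this set has volume at most $C(p,R,K)r^2$. (If $(K+1)r^2\ge1$, the bound is trivial.) ■

### 4.3. Proofs of the theorems

**Proof of Theorem 4.1.** It suffices to prove the bound for the set $\{m\in M:\Phi(m,\delta)>C_3r\}$, with a constant $C_3\ge1$ to be chosen, and then to replace $r$ by $r/C_3$. We may assume $\delta\le\min\{\delta_0,r^2/4\}$, since otherwise $\delta r^{-4}$ is bounded away from zero.

*Step 1: classification.* If $\Phi(m,\delta)>C_3r$, there is a pair $(x,\theta)$ with

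$$x\in A_\delta(m),\qquad D(\theta,\theta_m)<\delta,\qquad \operatorname{dist}(x,S(\theta))>C_3r.\tag{6}$$

This covers both halves of the Hausdorff distance, as well as the case of one empty set.

Let $\mathcal E$ be a maximal $r$-separated subset of the unit sphere. By (4) there are $v,y\in\{c_0+jr^2:j=0,1,\dots\}$ and $e\in\mathcal E$ with

$$v\le|x|\le v+r^2,\qquad|m^Tx-y|<r^2,\qquad\big|e-x/|x|\big|\le r.\tag{7}$$

The numbers $v$ and $y$ are bounded, so only $O(r^{-4})$ pairs $(v,y)$ occur.

Fix such a pair, and let $N_e$ be the set of $m\in M$ for which some $(x,\theta)$ satisfies (6) and (7). All conditions on $m$ are strict inequalities. Hence $N_e$, like the set in the theorem, is relatively open in $M$. It is enough to show

$$\sum_{e\in\mathcal E}\operatorname{vol}N_e\le C\delta.\tag{8}$$

Put

$$\beta:=\frac{y+2r^2}{v(1-r^2/2)},\qquad b_e:=\beta e.$$

Choose a constant $K\ge1+C_1$, independent of $r,v,y$, such that $\beta(v+r^2)\le y+(K-1)r^2$. By (7),

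$$y+2r^2\le b_e^Tx\le y+(K-1)r^2.$$

Hence (5) holds with $b=b_e$.

*Step 2: for $m\in N_e$, the segment $[m,b_e]$ lies in a thin cap.* Let $R$ be a constant bounding $\beta$ and the norms of the points of $M$. Define the compact convex set

$$\mathcal C:=\{w:|w|\le R,\ \ w^Tz\le\max\{y,k(z)\}+Kr^2\ \text{ for all }z\in X\text{ with }|z|\le v\}.$$

It does not depend on $e$. Let $m\in N_e$, with $x$ as in (6) and (7). Then $m\in\mathcal C$ by Lemma 4.1, and $b_e\in\mathcal C$ because $\beta v\le y+Kr^2$.

Put $u:=x/|x|$. The point $vu$ belongs to $X$, and by the homogeneity of $q$

$$k(vu)\le k(x)+Cr^2\le m^Tx+Cr^2.$$

Taking $z=vu$ in the definition of $\mathcal C$, we obtain

$$v\,h_{\mathcal C}(u)\le m^Tx+Cr^2\le v\,m^Tu+Cr^2.$$

Thus $b_e^Tu\ge m^Tu\ge h_{\mathcal C}(u)-K'r^2$ for a constant $K'\ge1$. Consequently $[m,b_e]\subset G_e$, where $G_e$ is the set of Lemma 4.3 formed with $K'$.

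*Step 3: $G_e$ contains many disjoint copies of $N_e$.* Let $\tau:=2\delta/r^2\le1/2$, and consider

$$N_{e,j}:=b_e+(1-j\tau)(N_e-b_e)\qquad\text{for integers }0\le j\le1/(2\tau).$$

By Step 2 these sets lie in $G_e$.

Suppose that $N_{e,i}$ meets $N_{e,j}$ for some $i<j$. Then there are $m,m'\in N_e$ with

$$m'=m+t(b_e-m),\qquad t=\frac{(j-i)\tau}{1-i\tau}\in[\tau,1].$$

Let $(x,\theta)$ and $(x',\theta')$ be pairs belonging to $m$ and $m'$. Lemma 4.2 gives $\operatorname{dist}(x,S(\theta'))\le C_2r$. By (7), both $x$ and $x'$ are within $O(r)$ of $ve$, so $|x-x'|\le C_4r$. Neither $C_2$ nor $C_4$ depends on $C_3$. If we choose $C_3:=1+C_2+C_4$, this contradicts (6) for $(x',\theta')$.

The sets $N_{e,j}$ are therefore disjoint. There are at least $1/(2\tau)$ of them, each of volume at least $2^{-p}\operatorname{vol}N_e$. By Lemma 4.3,

$$\sum_e\operatorname{vol}N_e\le2^{p+1}\tau\sum_e\operatorname{vol}G_e\le C\tau r^2=2C\delta.$$

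This is (8). ■

**Proof of Theorem 4.2.** The open orthant is a countable union of compact sets, so we may work in a fixed $M$.

i) For $a\in\mathbb Q^p$ and rational $\epsilon>0$, let $F_{a,\epsilon}$ be the set of all $m'\in R^p$ such that $\theta_{m'}$ is a $D$-limit of problems $\theta$ with $\operatorname{dist}(a,S(\theta))>2\epsilon$.

Let $m\in\mathcal N\cap M$. As in (6), we find a rational $\epsilon>0$, numbers $\gamma_j\to0$, points $x_j\in A_{\gamma_j}(m)$ and problems $\theta^j$ with

$$D(\theta^j,\theta_m)<\gamma_j,\qquad\operatorname{dist}(x_j,S(\theta^j))>3\epsilon.$$

We may assume $x_j\to x$. By (4), $|x|\ge c_0$ and $m^Tx\ge c_0$. Choose $a\in\mathbb Q^p$ with $|a-x|<\epsilon$. Then $m\in F_{a,\epsilon}$.

Take $r\in(0,1]$ with $C_2(2)\,r<\epsilon$. The vectors $b$ that satisfy (5) with $K=2$ and strict inequalities form a nonempty open set. Fix such a $b$ and $t\in(0,1]$. For large $j$, Lemma 4.2 applies to $x_j$ with $\delta=\gamma_j$. It shows that every problem within $\gamma_j$ of $\theta_{m+t(b-m)}$ has an efficient portfolio within $2\epsilon$ of $a$. Hence $m+t(b-m)\notin F_{a,\epsilon}$.

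It follows that $F_{a,\epsilon}\cap(m+\mathcal V)=\emptyset$ for some truncated open circular cone $\mathcal V$ with vertex $0$, which can be taken from a fixed countable family.

Now fix $a$, $\epsilon$ and $\mathcal V$, and consider all points of $F_{a,\epsilon}$ with this property. Their differences avoid $\mathcal V\cup(-\mathcal V)$. So every subset of sufficiently small diameter lies in a Lipschitz graph over the hyperplane orthogonal to the axis of $\mathcal V$. Countably many such graphs cover $\mathcal N\cap M$.

ii) Apply Theorem 4.1 with $\delta=2^{-j}$ and $r=2^{-j/4}j^{3/8}$ for large $j$. The resulting bounds $Cj^{-3/2}$ are summable. The assertion follows from the Borel–Cantelli lemma and the monotonicity of $\Phi(m,\cdot)$. ■

## 5. Log-concave returns

One might hope that for log-concave returns the exceptional means can be excluded by a few natural conditions, or handled by a better estimator. We show that the conditions recalled in the introduction do not suffice for any estimator. Throughout this section $\eta\in(1/2,1)$, and we use the original coordinates.

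### 5.1. Constraint sets

**THEOREM 5.1** *There are an integer $l$, a vector $m_*$ with positive and pairwise different components, and a positive definite matrix $B_*$ with $B_*^{-1}\mathbf 1>0$ and $B_*^{-1}m_*>0$, such that the following holds. For every $K>0$ there are $L>0$ and laws $P_\kappa$ on $R^p$, indexed by the functions $\kappa\in C^\infty(R^p)$ with $\|\kappa\|_{C^l}\le K$, for which*

*i) $P_\kappa$ has a compactly supported log-concave $C^\infty$ density,*

*ii) $P_\kappa$ has mean $Lm_*$ and covariance matrix $L^2B_*$,*

*iii) $V_{P_\kappa}=\kappa$ on $X_1$,*

*iv) $\kappa\mapsto P_\kappa$ is continuous from the $C^l$ norm to total variation.*

**Proof.** We start from a law whose portfolio quantiles all vanish. We then correct its density by a variant of the inversion formula for the Radon transform in odd dimension (see Helgason, 1999). Let $d=2j+1\ge\max\{3,p-1\}$ and $l:=d+5$. We work with variables $(s,t)\in R^d\times R$.

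*Step 1: the initial density.* Let $\varphi_1(s)$ be the density proportional to $\exp(-1/(1-|s|^2))$ on $|s|<1$.

Define a convex function $U$ as follows. It vanishes on $(-\infty,0]$, satisfies $U'(0)=0$ and $U''(t)=e^{-1/t}(1-t)^{-3}$ on $(0,1)$, and equals $\infty$ on $[1,\infty)$. Then $e^{-U}$ is smooth. For $T\ge1$ let $\varphi_2(t)$ be the density proportional to

$$\exp\big(-t^2/T^2-U(-t-1)-U(t-T)\big).$$

It is even on $[-1,1]$, and $\varphi_2(t)\ge\varphi_2(-t)$ for $t\ge0$. Its mass on $[0,\infty)$ equals $1/2$ for $T=1$ and tends to $1$ as $T\to\infty$. Choose $T$ so that this mass is $\eta$. The mean of $\varphi_2$ is then positive.

Put $\varphi_0(s,t):=\varphi_1(s)\varphi_2(t)$. The Hessian of $\log\varphi_0$ is negative definite in the interior of the support. Hence $\varphi_0$ stays nonnegative and log-concave under perturbations that are small in $C^2$ and supported in $\{|s|\le1/2,\ |t|\le1\}$.

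For $|u|\le1$, the function $s\mapsto\int_{-u^Ts}^0\varphi_2$ is odd on the unit ball. Therefore

$$\int_{t+u^Ts\ge0}\varphi_0=\eta\qquad(|u|\le1).\tag{9}$$

Choose affinely independent $u_1,\dots,u_p\in R^d$ with $|u_i|\le1/4$ and $\sum u_i=0$. The returns will be

$$\rho^i:=L(t+u_i^Ts),\qquad i=1,\dots,p.\tag{10}$$

This linear map is onto $R^p$. Let $u\mapsto x(u)$ be an affine map with $x(\sum x^iu_i)=x$ for $x\in X_1$. Let $\zeta$ be a smooth cutoff that equals $1$ for $|u|\le1/4$ and vanishes for $|u|\ge1/2$. Put

$$\nu(u):=L^{-1}\zeta(u)\kappa(x(u)),\qquad \gamma(u):=\int\varphi_1(s)\int_0^{\nu(u)}\varphi_2(t-u^Ts)\,dt\,ds.$$

Both functions vanish for $|u|\ge1/2$ and have $C^l$ norm $O(K/L)$ as $L\to\infty$. We take $L$ so large that $\|\nu\|_{C^l}\le1$, $|\nu|\le1/8$ and $|\nabla\nu|\le1/8$. By (9),

$$\int_{t+u^Ts\ge\nu(u)}\varphi_0=\eta-\gamma(u)\qquad(|u|\le1).\tag{11}$$

*Step 2: removal of the error $\gamma$.* Applying the Laplacian $j-1$ times to $|u|^{-1}$ gives a nonzero multiple of the Newton kernel $|u|^{2-d}$. Hence a constant multiple $g$ of $\Delta^j\gamma$ satisfies

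$$\int g(v)\,|v-u|^{-1}dv=\gamma(u).\tag{12}$$

Next choose a smooth radial function $\chi$ on $R^d$, supported in $1/4\le|s|\le1/2$, whose integral over every hyperplane at distance $a\le1/4$ from the origin equals $1$. Such a function exists. Indeed, the integral is a positive constant times $\int\chi(\varrho)(\varrho^2-a^2)^{j-1}\varrho\,d\varrho$, so we only have to prescribe $j$ moments of the radial profile.

For $3/16<|s|<1$ let $J(s,\cdot)$ be the density of the image of the signed measure $g(v)dv$ under $v\mapsto\nu(v)-v^Ts$. By Fourier inversion,

$$J(s,t)=\frac1{2\pi}\int_R\Big(\int g(v)\,e^{i\lambda(t+v^Ts-\nu(v))}dv\Big)d\lambda.$$

The gradient $s-\nabla\nu(v)$ of the phase has length at least $1/16$. Repeated integration by parts in $v$ therefore shows that this density exists and that $J$ is smooth. Five integrations bound the derivatives of $J$ of order at most three by $C\|g\|_{C^5}=O(K/L)$.

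Put $H(s,t):=\chi(s)J(s,t)$ and $h:=-\partial_tH$. Then $h$ is smooth and supported in $\{|s|\le1/2,\ |t|\le3/8\}$. Its integral is zero, and $\|h\|_{C^2}=O(K/L)$.

Let $\psi_n$ be a sequence of mollifiers on $R$. We have

$$\int_{t+u^Ts\ge\nu(u)}h=\int H(s,\nu(u)-u^Ts)\,ds=\lim_n\int g(v)\int\chi(s)\,\psi_n\big(\nu(u)-\nu(v)+(v-u)^Ts\big)\,ds\,dv.$$

For $v\ne u$, the argument of $\psi_n$ vanishes on a hyperplane at distance $|\nu(u)-\nu(v)|/|u-v|\le1/8$ from the origin. So the inner integral tends to $|v-u|^{-1}$. It is also bounded by $C|v-u|^{-1}$, which is locally integrable. Dominated convergence and (12) yield

$$\int_{t+u^Ts\ge\nu(u)}h=\gamma(u).\tag{13}$$

*Step 3: the moments.* The ball of radius $1/8$ about $(0,3/4)$ lies in all the half-spaces $\{t+u^Ts\ge\nu(u)\}$ with $|u|\le1/4$. Fix a nonzero smooth function $\vartheta\ge0$ supported in this ball. Fix also $u_0\in R^d$ such that the numbers $u_0^Tu_i$, $i=1,\dots,p$, are pairwise different, and let $\epsilon>0$.

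The Gram matrix of the monomials of degree at most two with weight $\vartheta$ is nonsingular. So there is a unique $h_1$, equal to $\vartheta$ times a polynomial of degree at most two, such that $\int s\,(h+h_1)=\epsilon u_0$ while all other moments of $h+h_1$ of order at most two vanish. It satisfies $\int h_1=0$ and $\|h_1\|_{C^2}=O(\epsilon+K/L)$.

For small $\epsilon$ and large $L$, the function $\varphi:=\varphi_0+h+h_1$ is a smooth log-concave density. Let $P_\kappa$ be its image under (10). Linear images preserve log-concavity (Prékopa, 1995), and integration over the fibres preserves smoothness and compact support. This gives i).

By (11) and (13), $P_\kappa\{z:x^Tz\ge\kappa(x)\}=\eta$ for $x\in X_1$. Quantiles of a log-concave law are unique, so iii) follows.

The first two moments of $\varphi$ depend only on $\epsilon$, which gives ii). For $\epsilon=0$, both $m_*$ and $B_*\mathbf 1$ are positive multiples of $\mathbf 1$. Hence a sufficiently small $\epsilon>0$, chosen independently of $K$, gives the stated properties of $m_*$ and $B_*$.

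Finally, $\nu$ and $\gamma$ depend continuously on $\kappa$ in $C^l$, and $g$ does so in $C^5$. Dominated convergence in the formula for $\partial_tJ$ then gives iv). ■

**COROLLARY 5.1** *For every $\alpha>0$ and $\eta\in(1/2,1)$, every closed subset of $X_1$ is the constraint set of a Markowitz model whose returns have a smooth log-concave density.*

**Proof.** Take $\kappa=\alpha-\psi$, where $\psi\ge0$ is smooth with bounded derivatives and has the given set as its zero set. ■

### 5.2. Efficiency sets and solution sets

An *estimator* is a sequence of sets $T_n$, depending on $n$ i.i.d. observations, such that $\operatorname{dist}(y,T_n)$ is measurable for every $y$. We call it *consistent* for a set $G$ if $\operatorname{dist}(y,T_n)\to\operatorname{dist}(y,G)$ in probability for every $y$. This is implied by Hausdorff convergence and by Kuratowski–Painlevé convergence, almost surely or in probability.

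**THEOREM 5.2** *Let $p\ge2$, $\alpha>0$ and $\eta\in(1/2,1)$. There are two families of laws with smooth, compactly supported, log-concave densities and the following properties. Within each family the laws have a common mean, with positive and pairwise different components, and a common nonsingular covariance matrix. Moreover:*

*i) Every law of the first family satisfies Slater's condition, i.e. $P(x^T\rho\ge\alpha)>\eta$ for some $x\in X$. No estimator is consistent for $E_o$ at all laws of this family, and none is consistent for $S_o$ at all of them.*

*ii) Every law of the second family satisfies $P(x^T\rho\ge\alpha)>\eta$ for all $x\in X_1$. No estimator is consistent for $S_o$ at all laws of this family.*

In ii) the constraint set is the closure of the set of strictly feasible portfolios, so the usual constraint qualification holds. The proof uses a category argument of the kind going back to Le Cam and Schwartz (1960).

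**LEMMA 5.1** *Let the laws $Q_a$ depend continuously in total variation on $a\in[0,1]^{\mathbb N}$. Let $G_a$ be nonempty sets, and let $y_j\to y_\infty$ and $c>0$ be such that*

*a) $\operatorname{dist}(y_\infty,G_a)\ge c$ if all $a_j>0$,*

*b) $y_j\in G_a$ if $a_j$ is the only vanishing coordinate of $a$.*

*Then no estimator is consistent for $G_a$ under $Q_a$ for every $a$.*

**Proof.** Otherwise $F(a):=\min\{c,\operatorname{dist}(y_\infty,G_a)\}$ would be the pointwise limit of the continuous functions $a\mapsto\mathbb E_a\min\{c,\operatorname{dist}(y_\infty,T_n)\}$. By Baire's theorem it would have a point of continuity. But every nonempty open set contains points of type a), where $F=c$. It also contains points of type b) with $j$ arbitrarily large, where $F\le|y_j-y_\infty|$. ■

**Proof of Theorem 5.2.** Both families use the following device. Let $Z\subset X_1$ be closed, and let $x_j\in X_1\setminus Z$ be distinct points converging to $x_\infty\in Z$. Take a smooth $\psi:R^p\to[0,1/2]$ with bounded derivatives and zero set $Z\cup\{x_1,x_2,\dots\}$. Take smooth $\psi_j\ge0$ with $\|\psi_j\|_{C^{l+j}}\le2^{-j-1}$ that are positive at $x_j$ and vanish on the rest of this zero set. Then

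$$\psi_a:=\psi+\sum_ja_j\psi_j$$

is smooth, takes values in $[0,1]$, and has the zero set $Z\cup\{x_j:a_j=0\}$. The map $a\mapsto\psi_a$ is bounded and continuous in $C^l$.

We shall define functions $\kappa_a$ from $\psi_a$ and take $Q_a:=P_{\kappa_a}$ from Theorem 5.1. Efficiency is unchanged by rescaling the objectives, so it may be checked with $m_*$ and $\sigma(x):=(x^TB_*x)^{1/2}$.

i) Let $\bar x\in X_1$ be proportional to $B_*^{-1}\mathbf 1$. It lies in the relative interior of $X_1$. Choose $w$ with $\mathbf 1^Tw=0$, $m_*^Tw>0$ and $\bar x\pm2w\in X_1$. Then $\sigma^2(\bar x+tw)=\sigma^2(\bar x)+t^2\sigma^2(w)$. Put

$$x_\infty:=\bar x-w,\qquad x':=\bar x+w,\qquad x'':=\bar x+2w,\qquad x_j:=\bar x-(1-2^{-j})w,$$

and $Z:=\{x_\infty,x',x''\}$.

Let $\zeta\ge0$ be a smooth bump with $\zeta(x'')>0$. Choose its height and support so small that $\alpha\sigma(x)/(\alpha+\zeta(x))>\sigma(x')$ on the support. Define

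$$\kappa_a:=\alpha-\psi_a+\zeta.$$

Slater's condition holds at $x''$.

A portfolio $\tau x$, with $x\in X_1$ and $0\le\tau\le1$, is feasible if and only if $\tau\kappa_a(x)\ge\alpha$. Hence the feasible portfolios with $\sigma\le\sigma(x')$ are exactly $x_\infty$, $x'$ and the $x_j$ with $a_j=0$.

If all $a_j>0$, then $x'$ has minimal variance. Every efficient $x$ therefore satisfies

$$m_*^Tx\ge m_*^Tx'=m_*^Tx_\infty+2m_*^Tw.$$

If only $a_j$ vanishes, then $x_j$ is the unique feasible portfolio of minimal variance, so it is efficient. Lemma 5.1 now applies to the solution sets with $y_j=x_j$. The objective function $\mathbf f$ is the same for all $a$, so the lemma also applies to the efficiency sets with $y_j=\mathbf f(x_j)$.

ii) Let $R(x):=m_*^Tx/\sigma(x)$, which is positive on $X_1$. Let $x_*\in X_1$ be proportional to $B_*^{-1}m_*$. It lies in the relative interior of $X_1$. Up to a positive factor, $R(x)$ is the cosine of the angle between $x$ and $x_*$ in the inner product given by $B_*$. So $R$ decreases strictly along every segment in $X_1$ that starts at $x_*$.

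Let $Z_0$ be the segment from $x_*$ to a minimizer of $R$ on $X_1$. Then $R(Z_0)=R(X_1)$. On the extension of this segment beyond $x_*$, choose $x_\infty\ne x_*$ and distinct points $x_j\to x_\infty$ in $X_1$ with $R(x_j)<R(x_\infty)$. Put $Z:=Z_0\cup\{x_\infty\}$.

Let $\sigma_0:=\min_{X_1}\sigma$ and $\Lambda_0>1+\alpha/\sigma_0$. Take a smooth function $\Lambda$ that decreases strictly on $(-\infty,R(x_\infty)]$ and equals $\Lambda_0$ from there on. Near $X_1$ define

$$\kappa_a(x):=\sigma(x)\big(\Lambda(R(x))-\psi_a(x)\big),$$

and extend this function to $R^p$ by a fixed cutoff. Then $\kappa_a>\alpha$ on $X_1$.

For $x\in X_1$ and $0<v\le\sigma(x)$, write $[x;v]:=vx/\sigma(x)$. This portfolio has $\sigma$-value $v$ and $m_*$-mean $vR(x)$. It is feasible if and only if

$$v\big(\Lambda(R(x))-\psi_a(x)\big)\ge\alpha.\tag{14}$$

For $j\le\infty$ put $v_j:=\alpha/\Lambda(R(x_j))<\sigma_0$ and $y_j:=[x_j;v_j]$. Then $y_j\to y_\infty$.

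Suppose that $a_j=0$. Then $y_j$ is feasible. If $[x;v]$ is feasible and $v\le v_j$, then (14) gives $\Lambda(R(x))\ge\Lambda(R(x_j))$, hence $R(x)\le R(x_j)$. So $vR(x)\le v_jR(x_j)$, with equality only if $v=v_j$. Thus $y_j$ is efficient.

Suppose that all $a_j>0$. Let $[x;v]$ be feasible with $x\notin Z_0$ and $v<\sigma_0$. These two conditions hold in a neighbourhood of $y_\infty$ that does not depend on $a$. If $x=x_\infty$, then $[x_*;v]$ is feasible and has a larger mean. Otherwise $\psi_a(x)>0$, so $v\Lambda(R(x))>\alpha$. We can then choose $z\in Z_0$ with $R(z)>R(x)$ and $v\Lambda(R(z))\ge\alpha$. The portfolio $[z;v]$ is feasible and has a larger mean. In both cases $[x;v]$ is not efficient, and Lemma 5.1 applies. ■

In the first family with all $a_j>0$, the point $\mathbf f(x_\infty)$ is weakly efficient but not efficient. This is a direct counterexample to Proposition 4.1 of Vogel (1999).

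## 6. Conclusions

For the Markowitz model with a shortfall constraint, solving the estimated problem is justified for almost every positive vector of expected returns. A nonsingular covariance matrix and unique portfolio quantiles are all that is required of the centred returns. The whole set of efficient portfolios and the whole frontier converge, also for stationary ergodic data. For independent log-concave data the rate is $n^{-1/8}$ up to a logarithm.

Exceptions remain even among smooth log-concave laws with distinct means that satisfy Slater's condition, and no estimator is consistent on all of that class. The two results are compatible: Theorem 4.3 fixes the centred law and varies the mean, whereas Theorem 5.2 fixes the mean and varies the centred law.

The exceptional set of means depends on the centred law, and the constants, unlike the exponents, depend on the number of assets. The examples of Section 5 are built on a common factor whose spread may be large compared with the target return. We have not shown that the exponent $1/4$ is optimal. Its best value, in general and for log-concave returns, remains open.

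## References

BONNEL, H. and COLLONGE, J. (2014) Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem. *J. Optim. Theory Appl.*, **162**, 405-427.

DUBOV, YU.A. (1981) Stability of Pareto-optimal vectorial estimates and ε-equilibrium solutions. *Autom. Remote Control*, **42**, 815-821.

DUDLEY, R.M. (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, **10**, 227-236.

FLIEGE, J. and XU, H. (2011) Stochastic multiobjective optimization: sample average approximation and applications. *J. Optim. Theory Appl.*, **151**, 135-162.

HELGASON, S. (1999) *The Radon Transform.* 2nd ed., Birkhäuser, Boston.

HENRION, R. and RÖMISCH, W. (2004) Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints. *Math. Programming*, **100**, 589-611.

KATAOKA, S. (1963) A stochastic programming model. *Econometrica*, **31**, 181-196.

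LAGOA, C.M., LI, X. and SZNAIER, M. (2005) Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*, **15**, 938-951.

LE CAM, L. and SCHWARTZ, L. (1960) A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.*, **31**, 140-150.

LI, Y., WANG, L. and CHEN, X. (2026) An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization. arXiv:2609.02722.

MEYER, M. and REISNER, S. (1991) A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*, **37**, 327-337.

MOLODTSOV, D. (1978) Regularization of a set of Pareto points. *USSR Comput. Math. Math. Phys.*, **18**(3), 68-74.

NEFEDOV, V.N. (1984) Approximation of a Pareto set. *USSR Comput. Math. Math. Phys.*, **24**(4), 19-28.

PAGNONCELLI, B.K., AHMED, S. and SHAPIRO, A. (2009) Sample average approximation method for chance constrained programming: theory and applications. *J. Optim. Theory Appl.*, **142**, 399-416.

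PRÉKOPA, A. (1995) *Stochastic Programming.* Kluwer, Dordrecht.

SAWARAGI, Y., NAKAYAMA, H. and TANINO, T. (1985) *Theory of Multiobjective Optimization.* Academic Press, New York.

STECHKIN, S.B. (1963) Approximation properties of sets in normed linear spaces. *Rev. Math. Pures Appl.*, **8**, 5-18.

VAPNIK, V.N. and CHERVONENKIS, A.YA. (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, **16**, 264-280.

VOGEL, S. (1999) Random approximations in multiobjective programming – with an application to portfolio optimization with shortfall constraints. *Control and Cybernetics*, **28**(4).

VOGEL, S. (2017) Random approximations in multiobjective optimization. *Math. Programming*, **164**, 29-53.

YU, J. (1992) Essential weak efficient solution in multiobjective optimization problems. *J. Math. Anal. Appl.*, **166**, 230-235.
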